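# Optimal Frank–Wolfe Rates for Concave Minimization in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave minimization asks for the minimum of a concave function over a compact convex set $Q\subset\mathbb R^d$. Leplat, Nesterov, Gillis and Glineur wrote nonnegative matrix factorization (NMF) in this form, and proved that $n$ steps of the Frank–Wolfe (FW) algorithm reach an FW gap of order $1/n$. We improve this exponent in every dimension $d\ge2$, with the same hypotheses, oracles and step sizes. A random initialization followed by one restart gives the rate $n^{-(d+3)/(d-1)}$. For $d\ge 3$, deterministic restarts give $n^{-d/(d-2)}$. Both rates hold up to logarithmic factors, and neither requires a Lipschitz gradient or any regularity of $Q$. We then prove that, for every $d\ge3$, these exponents are optimal among all randomized and all deterministic algorithms, respectively.

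## 1. Introduction

Consider the problem
$$\Phi^*=\min_{Z\in Q}\Phi(Z),\tag{1}$$
where $Q\subset\mathbb R^d$ is compact and convex, and $\Phi$ is concave and continuously differentiable on $Q$. Let $\operatorname{LMO}(g)$ be a minimizer of $\langle g,\cdot\rangle$ over $Q$, with ties broken by a fixed rule. The FW algorithm iterates
$$Z^{(i+1)}=(1-\tau^{(i)})Z^{(i)}+\tau^{(i)}\operatorname{LMO}(\nabla\Phi(Z^{(i)})),\qquad 0<\tilde\tau\le\tau^{(i)}\le1.$$
Stationarity is measured by the FW gap $\mu(Z)=\max_{Y\in Q}\langle\nabla\Phi(Z),Z-Y\rangle$. Concavity gives
$$\Phi(Z^{(i+1)})\le\Phi(Z^{(i)})-\tilde\tau\,\mu(Z^{(i)}).\tag{2}$$
Summing (2) yields the main theorem of Leplat, Nesterov, Gillis and Glineur [1, Theorem 4.1], which they apply to two conic formulations of NMF:
$$\min_{0\le i<n}\mu(Z^{(i)})\le\frac{\Phi(Z^{(0)})-\Phi^*}{\tilde\tau\,n}.\tag{3}$$

Bounds of this order are known for the generalized power method [2], for difference-of-convex programs [3, 4], and for nonsmooth concave objectives [5]. Faster rates have been obtained under further hypotheses, such as strong concavity and a Lipschitz gradient together with the Kurdyka–Łojasiewicz inequality [6]. We know of no published rate better than $1/n$ for the whole class (1).

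### 1.1. Oracle complexity

An *oracle call* is one evaluation of the LMO, or one evaluation of $(\Phi,\nabla\Phi)$ at a point of $Q$. An FW step takes two calls, which also give the gap at its starting point. Let $R$ be the radius of a known Euclidean ball centered at the origin and containing $Q$. Let $G$ bound $\|\nabla\Phi\|$ on $Q$. Such constants exist for every instance of (1), and our algorithms do not need to know $G$.

For functions with Lipschitz gradient on a cube, finite dimension is known to help. Vavasis [7] warm-starts gradient descent from a grid. Bubeck and Mikulincer [8] improve on this with their cut-and-flow method, and Hollender and Zampetakis [9] study the planar case. The recent preprint [10] studies the gain from randomization in the smooth setting. Together with [8], it is the work closest to ours.

Those results do not apply to (1). Here the gradient need not be Lipschitz, $Q$ is an arbitrary set seen through its LMO, and a single FW step can cross all of $Q$.

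### 1.2. Contribution and outline of the paper

We determine the best rate achievable for (1) with $n$ oracle calls. For $d\ge3$, and omitting logarithmic factors, the results are as follows.

| | FW gap | $d=3$ | $d=5$ |
|---|---|---|---|
| Bound (3) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Deterministic, upper and lower bound | $n^{-d/(d-2)}$ | $n^{-3}$ | $n^{-5/3}$ |
| Randomized, upper and lower bound | $n^{-(d+3)/(d-1)}$ | $n^{-3}$ | $n^{-2}$ |

In Section 2, we attach to each iterate a label on a sphere. Although the iterates jump, their labels stay in a connected set that a coarse net can detect. Section 3 describes the two algorithms, and Section 4 proves their rates. Section 5 proves the lower bounds, with two constructions deferred to the appendices.

Several ingredients are borrowed.

- Projecting a spherical net onto a convex body is due to Dudley [11] and to Bronshtein and Ivanov [12].
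- Sampling before descending is Aldous's idea [13]. The bisection scheme of Algorithm 2 is cut-and-flow [8].
- The lower bounds hide a path, as in [7, 8]. They use the largest-component adversary of [14], Aaronson's resampling argument [15], Zhang's clock [16], and unpredictable walks in the spirit of [17, 18].

The steps specific to concave minimization are Lemmas 2.2, 5.2 and 5.3.

**Remark 1 (Scope).** The faster rates are obtained by choosing where FW is started and restarted. We do not claim them for a single run from an arbitrary point. We count only oracle calls, and the remaining arithmetic can be exponential in $d$. The gain in the exponent is small when $d$ is large, which Theorem 5.1 shows to be unavoidable for the class (1).

## 2. A formulation on the sphere

Let $S$ be the sphere of radius $2R$ centered at the origin, and let $P_K$ denote Euclidean projection onto a convex set $K$. Fix a resolution $\sigma\in(0,1]$ and put
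$$\delta=GR\sigma^2.$$

### 2.1. Projections via linear minimization

The first lemma is a standard consequence of cutting-plane methods; compare [19].

**Lemma 2.1.** *For $u\in S$, a deterministic procedure computes $\pi(u)\in Q$ with $\|\pi(u)-P_Q(u)\|\le\sigma^2R/2$ using $O(d\log(2/\sigma))$ LMO calls. The implied constant is absolute.*

*Proof.* For a nonempty compact convex set $K\subset Q$, define
$$\psi_K(x)=\tfrac12\|x-u\|^2-\min_{V\in K}\langle x-u,V-u\rangle .$$
This function is 1-strongly convex. If $V$ attains the minimum, then $x-V$ is a subgradient at $x$. Hence $\psi_K$ is minimized at $P_K(u)$, and it varies by at most $4R^2$ on the ball of radius $R$.

After $j$ steps, the center-of-gravity method has error at most $(1-1/e)^{j/d}$ times this variation [20, Theorem 2.1]. Run it on $\psi_Q$ for enough steps to guarantee an error of at most $\sigma^4R^2/32$. Its output $x$ satisfies $\|x-P_Q(u)\|\le\sigma^2R/4$.

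Let $K$ be the convex hull of the LMO answers. The same run is a valid run on $\psi_K$, so $\|x-P_K(u)\|\le\sigma^2R/4$. Return $\pi(u)=P_K(u)$. ∎

### 2.2. Labels and their level sets

For $V\in Q$ and $g\ne0$, let $u(V,g)$ be the point where the ray $V-\mathbb R_+g$ meets $S$. It depends continuously on $(V,g)$. Put
$$U(g)=\{u(V,g):V\text{ minimizes }\langle g,\cdot\rangle\text{ over }Q\}.$$
If $g=\nabla\Phi(Z)\neq0$, the *label* of $Z$ is $\operatorname{lab}(Z)=u(\operatorname{LMO}(g),g)$.

A *majorant* is an affine function $a$ with $a\ge\Phi$ on $Q$ and $\|\nabla a\|\le G$. The linearization $a_Z$ of $\Phi$ at any $Z\in Q$ is a majorant. For $\lambda<\Phi_{\max}:=\max_Q\Phi$, define
$$E_\lambda(Z)=\bigcup\{U(\nabla a):a\text{ is a majorant and }a(Z)\le\lambda\},\qquad E_\lambda=\bigcup_{Z\in Q}E_\lambda(Z).$$
The majorants appearing here are nonconstant because $\lambda<\Phi_{\max}$. The sets $E_\lambda\subset S$ increase with $\lambda$.

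**Lemma 2.2.** *Let $\lambda<\Phi_{\max}$.*

*(i) If $\Phi(Z)\le\lambda$, then $E_\lambda(Z)$ is connected and contains $\operatorname{lab}(Z)$.*

*(ii) If an FW run starts at a point of value at most $\lambda$, then all its labels lie in one connected component of $E_\lambda$.*

*(iii) Let $u\in E_\lambda$ and $u'\in S$ satisfy $\|u-u'\|\le\sigma R$. Then $\Phi(\pi(u'))\le\lambda+\delta$. If also $\lambda+\delta<\Phi_{\max}$, then $u$ and $\operatorname{lab}(\pi(u'))$ lie in one component of $E_{\lambda+\delta}$.*

*Proof.* (i) The slopes of the majorants with $a(Z)\le\lambda$ form a convex set $\mathcal G$ that excludes $0$. It contains $\nabla\Phi(Z)$, so $\operatorname{lab}(Z)\in E_\lambda(Z)$. Each $U(g)$ is connected, being a continuous image of a face of $Q$. The map $U$ has closed graph on $\mathbb R^d\setminus\{0\}$.

Suppose that $E_\lambda(Z)$ is the disjoint union of relatively closed sets $F_1$ and $F_2$. The sets $\{g\in\mathcal G:U(g)\subset F_j\}$, $j=1,2$, partition $\mathcal G$. They are closed in $\mathcal G$, by the closed graph and the compactness of $S$. One of them is therefore empty, and so is the corresponding $F_j$.

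(ii) We have $a_{Z^{(i)}}(Z^{(i+1)})\le\Phi(Z^{(i)})\le\lambda$. Thus the connected set $E_\lambda(Z^{(i+1)})$ contains the labels of both $Z^{(i)}$ and $Z^{(i+1)}$.

(iii) Write $u=u(V,\nabla a)$, where $a$ is a majorant and $a(V)=\min_Qa\le\lambda$. Let $V'=P_Q(u')$. Since $\langle u'-V',V-V'\rangle\le0$,
$$\langle u-V,V-V'\rangle\le\langle u-u',V-V'\rangle-\|V-V'\|^2\le\sigma^2R^2/4 .$$
The vector $u-V$ is a positive multiple of $-\nabla a$ and has length at least $R$. Hence $a(V')-a(V)\le\delta/4$. By Lemma 2.1,
$$\Phi(\pi(u'))\le a(\pi(u'))\le\lambda+\delta .$$
If $\lambda+\delta<\Phi_{\max}$, this also shows that $u\in E_{\lambda+\delta}(\pi(u'))$, and (i) applies. ∎

## 3. Two restarted Frank–Wolfe algorithms

Below, the *best* point is the one with the smallest value of $\Phi$. Both algorithms stop if an FW step finds a zero gap. Both return the FW iterate with the smallest computed gap.

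Let $\mathcal N\subset S$ be a maximal set whose points are at mutual distance at least $\sigma R$. We call its elements *nodes*. Two nodes are *neighbors* if their distance is less than $2\sigma R$. The open balls of radius $\sigma R$ around the nodes cover $S$. The open balls of radius $\sigma R/2$ are disjoint, so a volume comparison shows that each node has fewer than $5^d$ neighbors and that
$$|\mathcal N|\le\frac{(2+\sigma/2)^d-(2-\sigma/2)^d}{(\sigma/2)^d}\le2d\,(5/\sigma)^{d-1}.\tag{4}$$
Let $\nu(Z)$ be a fixed node nearest to $\operatorname{lab}(Z)$. To *visit* a node $u$ is to compute $\pi(u)$ and $\Phi(\pi(u))$.

**Algorithm 1 (Randomized).** *Input: $Z^{(0)}\in Q$, $n$, $\sigma$.*

1. Draw $q=\lceil(5^d|\mathcal N|)^{1/2}\rceil$ independent uniform nodes. Let $Y_0$ be the best of $Z^{(0)}$ and their images under $\pi$. Call a node $u$ *low* if $\Phi(\pi(u))<\Phi(Y_0)$.
2. Run $n$ FW steps from $Y_0$, ending at $Y_1$.
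3. Visit $\nu(Y_1)$. Whenever a low node $u$ is visited, also visit its neighbors and $\nu(\pi(u))$. No node is visited twice.
4. Let $Y_2$ be the best of $Y_1$ and the images of the visited nodes. Run $n$ FW steps from $Y_2$.

**Algorithm 2 (Deterministic).** *Input: $Z^{(0)}\in Q$, $n$, $\sigma$.*

Take one FW step from $Z^{(0)}$, call the result $Y$, and set $B=[-3R,3R]^d$. Then repeat the following phase.

1. If $\operatorname{diam}B\ge\sigma R$, let $H$ be the hyperplane bisecting a longest side of $B$, and set $W=S\cap B\cap H$. Otherwise set $W=S\cap B$; this phase is the last.
2. Take a maximal $\sigma R$-separated subset of $W$. Among its images under $\pi$, keep those that are strictly better than $Y$ and have their label in $B$. Let $Y'$ be the best of these points and $Y$.
3. Run $n$ FW steps from $Y'$, ending at $Y''$. Stop if this phase is the last or if $\operatorname{lab}(Y'')\notin B$. Otherwise replace $Y$ by $Y''$, and replace $B$ by a closed half, cut by $H$, that contains $\operatorname{lab}(Y'')$.

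Labels are requested only at points of value below $\Phi_{\max}$, where they are defined.

## 4. Convergence results

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $n\ge3$, and use any step sizes in $[\tilde\tau,1]$. With $\sigma$ chosen as in the proof, Algorithm 1 makes at most $5n$ oracle calls in expectation. It always returns a point $Z$ with $\Phi(Z)\le\Phi(Z^{(0)})$ and*
$$\mu(Z)\le\frac1{\tilde\tau\,n}\,\min\left\{\Phi(Z^{(0)})-\Phi^*,\;\;C\,GR\Big(\frac{\log n}{n}\Big)^{4/(d-1)}\right\}.$$

*Proof.* No FW iterate is worse than $Z^{(0)}$. The first bound is (3) applied to step 2.

*The gap.* We show that $\mu(Z)\le\delta/(\tilde\tau n)$. If step 2 does not reach this gap, then (2) gives
$$\lambda:=\Phi(Y_2)\le\Phi(Y_1)<\Phi(Y_0)-\delta .$$
By Lemma 2.2(ii), the labels of the run in step 4 lie in one component $\Gamma$ of $E_\lambda$. Let $\mathcal N_\Gamma$ be the set of nodes at distance less than $\sigma R$ from $\Gamma$. By Lemma 2.2(iii), all these nodes are low. Their open balls of radius $\sigma R$ meet and cover the connected set $\Gamma$, so $\mathcal N_\Gamma$ is connected in the neighbor graph.

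The point $Y_2$ is either $Y_1$ or the image of a visited low node. In both cases, step 3 visits $\nu(Y_2)\in\mathcal N_\Gamma$. It therefore visits all of $\mathcal N_\Gamma$.

Now let $Y$ be any iterate of step 4. Its label lies in $\Gamma\cap E_{\Phi(Y)}$, so $\nu(Y)$ was visited. The choice of $Y_2$ and Lemma 2.2(iii) give
$$\Phi(Y_2)\le\Phi(\pi(\nu(Y)))\le\Phi(Y)+\delta .$$
Thus step 4 decreases $\Phi$ by at most $\delta$. By (2), one of its gaps is at most $\delta/(\tilde\tau n)$.

*The cost.* Rank the nodes by increasing value of $\Phi\circ\pi$. The node of rank $j$ is low only if every sample has rank greater than $j$. The expected number of low nodes is therefore at most
$$\sum_{j=1}^{|\mathcal N|}\Big(1-\frac j{|\mathcal N|}\Big)^q\le\frac{|\mathcal N|}{q+1}.$$
Each low node causes at most $5^d$ visits, so step 3 makes at most $q+1$ visits in expectation. By Lemma 2.1 and (4), the expected number of calls outside the two FW runs is at most
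$$C_0^{\,d-1}\sigma^{-(d-1)/2}\log(2/\sigma)\tag{5}$$
for an absolute constant $C_0\ge1$.

Take $\sigma=9C_0^2(\log n/n)^{2/(d-1)}$. If $\sigma\le1$, then $\log(2/\sigma)\le3\log n$, so (5) is at most $n$. The two FW runs cost $4n$ calls. If $\sigma>1$, we perform only step 2, with $Y_0=Z^{(0)}$, and use (3) together with $\Phi(Z^{(0)})-\Phi^*\le2GR\le2GR\sigma^2$. In both cases the theorem holds with $C=162C_0^4$. ∎

**Theorem 4.2.** *Let $d\ge3$, $n\ge3$ and $\sigma=(\log n/n)^{1/(d-2)}$. Algorithm 2 makes at most $C_d\,n\log n$ oracle calls, where $C_d$ depends only on $d$. It returns a point $Z$ with*
$$\mu(Z)\le\frac{GR}{\tilde\tau\,n}\Big(\frac{\log n}{n}\Big)^{2/(d-2)}.$$

*Proof.* There are $O_d(\log n)$ phases. Before the last phase, $W$ lies in a $(d-2)$-dimensional sphere of radius at most $2R$, so its net has $O_d(\sigma^{-(d-2)})$ points. In the last phase, the net has at most one point. By Lemma 2.1, each phase costs $O_d(n)$ calls.

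Suppose that all computed gaps exceed $\delta/(\tilde\tau n)$. We claim that, at the start of every phase,
$$\operatorname{lab}(Y)\in B\qquad\text{and}\qquad E_{\Phi(Y)}\cap\partial B=\emptyset.\tag{6}$$
This holds initially, since $S$ lies in the interior of $B$.

Assume (6). Every component of $E_{\Phi(Y)}$ that meets $B$ is then contained in $B$. By Lemma 2.2(ii), $\operatorname{lab}(Y'')\in B$. By (2), $\lambda:=\Phi(Y'')<\Phi(Y')-\delta$.

Suppose that $u\in W\cap E_\lambda$, and let $u'$ be a point of the net within distance $\sigma R$ of $u$. By Lemma 2.2(iii), $\Phi(\pi(u'))<\Phi(Y')$, and $\operatorname{lab}(\pi(u'))$ lies in the same component of $E_{\Phi(Y)}$ as $u$. This label is therefore in $B$, which contradicts the choice of $Y'$. Hence $W\cap E_\lambda=\emptyset$.

Before the last phase, this proves (6) for the next phase. In the last phase, it contradicts $\operatorname{lab}(Y'')\in W\cap E_\lambda$. ∎

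**Remark 2.** Both proofs use only the inequality $\Phi\le a_Z$ and the bound $G$. They therefore cover nonsmooth concave functions with a fixed bounded selection of supergradients. Also, if $\Phi(Z)=\phi(MZ)$ for a known matrix $M$ with $d'$ rows, the algorithms can be run on $\phi$ over $MQ$. The gap is unchanged, and $d'$ replaces $d$ in the exponents.

### 4.1. Application to NMF

For an $F\times N$ matrix $V$ and a rank $K$, the exponential-cone formulation implemented in [1] minimizes
$$\Phi(U,T)=-\log\sum_{f,k,j}e^{U_{fk}+T_{kj}}$$
subject to $\sum_ke^{U_{fk}+T_{kj}}\le V_{fj}$ and $-35\le U_{fk},T_{kj}\le10$. Here $d=K(F+N)$, and we may take $R=35\sqrt d$. Both blocks of $-\nabla\Phi$ are probability vectors, so we may take $G=\sqrt2$. An LMO call is one conic program over the feasible set.

**Corollary 4.3.** *If this problem is feasible, Algorithm 1 with unit steps solves at most $5n$ conic programs in expectation and reaches an FW gap of at most $C'\sqrt d\,n^{-1}(\log n/n)^{4/(d-1)}$, where $C'$ is absolute.*

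Theorem 4.1 also applies to the second-order-cone formulation of [1] once its variables are confined to a compact interval of $(0,\infty)$. The positive lower bound is needed because that objective has unbounded gradient near zero entries.

## 5. Lower bounds

**Theorem 5.1.** *For every $d\ge3$ there is $c_d>0$ such that the following holds for all large $n$. Consider algorithms that know $Q$ completely, evaluate $(\Phi,\nabla\Phi)$ at no more than $n$ points of $Q$, and return any $Z\in Q$.*

*(a) For every randomized algorithm there is an instance of (1) with $G=R=1$ on which, with probability at least $1/4$,*
$$\mu(Z)\ge c_d\,n^{-(d+3)/(d-1)}(\log n)^{-11}.$$

*(b) For every deterministic algorithm there is such an instance on which*
$$\mu(Z)\ge c_d\,n^{-d/(d-2)}(\log n)^{-11}.$$

From now on, $m=d-1$ and $k=d-2$. Implied constants depend only on $d$ and on the parameter $\eta$ below, which will itself depend only on $d$.

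### 5.1. From arbitrary functions to concave ones

Let $X\subset\mathbb R^m$ be a box, and let $f:\mathbb R^m\to\mathbb R$ be any function, possibly discontinuous. Call $z\in X$ *$\eta$-regular* if there is a signed coordinate vector $e$ such that $z+\eta e\in X$ and
$$f(y+te)\le f(y)-\eta t\quad\text{whenever }t>0\text{ and }y,\,y+te\in z+[-\eta,\eta]^m .$$

**Lemma 5.2.** *Fix $\eta\in(0,1]$. Let $A\ge1$ and $h\ge2$, and let $X\subset[0,A]^m$ be a box with integer vertices. There are a polytope $Q$ in the unit ball of $\mathbb R^d$ and a linear map $Z\mapsto z$ from $Q$ onto $X$ with the following property. Every $f:\mathbb R^m\to[-h,h]$ defines a concave $C^1$ function $\Phi$ with $\|\nabla\Phi\|\le1$ such that, for $Z\in Q$:*

*(i) $\Phi(Z)$ and $\nabla\Phi(Z)$ are determined by the restriction of $f$ to $z+[-\eta,\eta]^m$;*

*(ii) if $z$ is $\eta$-regular, then $\mu(Z)\gtrsim1/(A^2h\log h)$.*

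*Proof.* Dilate space by an integer at least $4/\eta$, and multiply $f$ by a constant. This changes $A$ and $h$ by constant factors. We may then assume that the cubes have radius $4$, that the rate of decrease is $1$, and that $z+4e\in X$ at regular points.

*A one-dimensional inequality.* Let $p$ be the piecewise linear interpolant of $t^2/2$ at the integers. Its conjugate is $p^*(y)=\max_{j\in\mathbb Z}(jy-j^2/2)$, where the maximum is attained at an integer nearest to $y$. Put
$$D(t,y)=p(t)+p^*(y)-ty\ \ge\ \max\{0,\tfrac12(t-y)^2-\tfrac18\}.$$
The function $D(t,\cdot)$ is convex and vanishes at $\hat t=\lfloor t\rfloor+\frac12$.

Let $J\ge2$ be the least integer with $2^J\ge24Jh$. Put $\epsilon=2^{-J}$ and $\kappa=6J\epsilon$. Then $\kappa h\le1/4$ and $\epsilon\gtrsim1/(h\log h)$. Define
$$\mathcal Y=\{\,j+\tfrac12,\ \ j+\tfrac12\pm2^{-i}\ :\ j\in\mathbb Z,\ 1\le i\le J\,\}.$$
This set contains the integers and has $2J$ points in each interval $[j,j+1)$. Let $\theta:\mathcal Y\to\frac1{2J}\mathbb Z$ be the increasing bijection that fixes the integers, so that $|\theta(y)-y|\le1$. For consecutive $y,y'\in\mathcal Y$, in either order, we claim that
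$$D(t,y')\le2D(t,y)+\epsilon\qquad\text{for all }t.\tag{7}$$
Both sides are affine in $t$ between integers, and $D(t+1,y+1)=D(t,y)$. So it suffices to take $t=0$. Since $D(0,\cdot)=p^*$ is even and convex, we may assume $0\le y<y'$. If $y'\le1$, then (7) follows from $p^*(y)=(y-\frac12)_+$ on $[0,1]$. If $y\ge1$, then $p^*$ has an integer slope $j\geq 1$ on $[y,y']$, while $p^*(y)\ge j/2$ and $y'-y\le1/4$. This proves (7).

*The instance.* Let
$$Q=\Big\{(z,w):z\in X,\ \sum_ip(z_i)\le w\le mA^2\Big\}.$$
For $y\in(\mathcal Y\cap[-4,A+4])^m$, with $\theta$ applied coordinatewise, put
$$a_y(z,w)=w-\sum_ip(z_i)+\sum_iD(z_i,y_i)+\kappa f(\theta(y)).$$
This function is affine in $(z,w)$, with gradient $(-y,1)$. Define
$$\Phi(Z)=\min_\alpha\Big\{\sum_y\alpha_ya_y(Z)+\frac\epsilon2\sum_y\alpha_y^2\Big\},$$
where $\alpha$ ranges over probability vectors. Then $\Phi$ is concave. The minimizer $\alpha$ is unique, so $\Phi$ is $C^1$, with gradient $(-\bar y,1)$ where $\bar y=\sum_y\alpha_yy$. The optimality conditions give
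$$\alpha_y>0\quad\Longrightarrow\quad a_y(Z)\le a_{y'}(Z)+\epsilon\ \text{ for all }y'.\tag{8}$$
Taking $y'=(\hat z_1,\dots,\hat z_m)$ yields $\sum_iD(z_i,y_i)\le1$, and hence $\|y-z\|_\infty\le3/2$. The minimization can be restricted to these $y$, which proves (i).

*The gap.* Let $z$ be regular in direction $e_i$; the direction $-e_i$ is symmetric. Suppose that $\alpha_y>0$, and obtain $y'$ by replacing $y_i$ with its successor in $\mathcal Y$. Regularity gives $\kappa f(\theta(y'))\le\kappa f(\theta(y))-3\epsilon$. By (8),
$$D(z_i,y_i')\ge D(z_i,y_i)+2\epsilon .$$
This forces $y_i\ge\hat z_i$, because $\hat z_i\in\mathcal Y$ and $D(z_i,\cdot)$ is nonincreasing to the left of $\hat z_i$. By (7), it also forces $D(z_i,y_i)\ge\epsilon$. Since $D(z_i,\cdot)$ is nondecreasing to the right of $\hat z_i$, we obtain $D(z_i,\bar y_i)\ge\epsilon$.

An integer $j$ nearest to $\bar y_i$ satisfies $\lfloor z_i\rfloor\le j\le z_i+2$. Replacing $z_i$ by $j$ therefore gives a point $z'\in X$. With $Z'=(z',\sum_lp(z'_l))\in Q$,
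$$\mu(Z)\ge\langle\nabla\Phi(Z),Z-Z'\rangle\ge p(z_i)-p(j)+\bar y_i(j-z_i)=D(z_i,\bar y_i)\ge\epsilon .$$
In the variables $(z/A,w/A^2)$, the set $Q$ has radius $O(1)$ and the gradients have norm $O(A^2)$, uniformly in $f$. Rescaling both to $1$ proves (ii). ∎

### 5.2. Hidden paths

Write $[A]=\{1,\dots,A\}$. A *layered path* is a sequence of $T\le2A$ self-avoiding paths in the grid $[A]^k$, called *layers*. Each layer has at most $\ell$ edges, possibly none, where $\ell\ge1$. The first layer starts at a known vertex $x_0$, and each later layer starts where the previous one ends. Let $x^*$ be the final vertex. A *path query* names a layer and a vertex. It returns the position of that vertex within the layer, or "absent".

The next two lemmas are proved in Appendices A and B.

**Lemma 5.3.** *There is $\eta=\eta(k)>0$ such that every layered path defines a function $f:\mathbb R^{1+k}\to\mathbb R$ with $|f|=O(A\ell)$ and the following properties.*

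*(i) The restriction of $f$ to any cube of radius $\eta$ is determined by $O(1)$ path queries.*

*(ii) Every point $(t,x)$ of $X=[0,4T+3]\times[0,A+1]^k$ with $\|x-x^*\|_\infty\ge1/2$ is $\eta$-regular.*

**Lemma 5.4.** *There is $c=c(k)>0$ such that the following holds when $A$ is a large power of $4$.*

*(a) Let $k\ge1$ and $L=A^{(k+1)/2}$. There is a distribution on layered paths with $\ell=O((L/A)\log A)$ under which any algorithm making at most $cL/\log^3A$ queries names $x^*$ with probability at most $3/4$.*

*(b) Let $k\ge2$. Every deterministic algorithm making at most $A^k/(16k)$ queries fails to name $x^*$ on some layered path with $\ell=2kA^{k-1}$.*

*Proof of Theorem 5.1.* Apply Lemma 5.2 to the function of Lemma 5.3. Each evaluation of $(\Phi,\nabla\Phi)$ can be simulated by $O(1)$ path queries. Moreover, every $Z\in Q$ either gives $x^*$ by rounding or satisfies
$$\mu(Z)\gtrsim\frac1{A^3\ell\log(A\ell)}.\tag{9}$$

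For (a), take the least $A$ for which Lemma 5.4(a) covers the simulation. Then $L=O(n\log^3n)$ and $A^2=L^{4/(d-1)}$. The right side of (9) is $\gtrsim L^{-(d+3)/(d-1)}(\log n)^{-2}$. Since $(d+3)/(d-1)\le3$, this gives the stated bound. By averaging, the algorithm fails with probability at least $1/4$ on some path.

For (b) with $d\ge4$, use Lemma 5.4(b) with $A^k=\Theta(n)$. The right side of (9) is $\gtrsim n^{-(k+2)/k}/\log n$. For $d=3$ the two exponents coincide, and (b) follows from (a). ∎

**Remark 3 (The factor $GR$ is needed).** Before rescaling, every point $Z^{(0)}=(z,\sum_ip(z_i))$ in Lemma 5.2 satisfies $\Phi(Z^{(0)})-\Phi^*\le1$. In part (a) we have $h=O(n\log^4n)$, so $\epsilon\gtrsim1/(n\log^5n)$. Thus, already for $d=3$, no algorithm improves (3) by more than logarithmic factors if the bound must depend only on $\Phi(Z^{(0)})-\Phi^*$.

## 6. Conclusion

The rate $1/n$ of [1] can be improved in every dimension $d\ge2$ by choosing where FW is started. For $d\ge3$, the optimal exponent is $(d+3)/(d-1)$ with randomization and $d/(d-2)$ without it. Randomization therefore improves the exponent in every dimension $d\ge4$, but not in dimension three.

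Two questions are left open:

- What are the exact logarithmic factors?
- Can the structure of NMF, to which our lower bounds do not apply, replace the spherical net by a search that is practical in high dimension?

## Appendix A. Proof of Lemma 5.3

We regard $t$ as time. The function $f$ will decrease with time inside a moving set and increase with time outside it. For each layer, this set grows from a small ball into a tube around the layer, and then shrinks to a ball at the other end.

**Tubes.** Consider a layer $v_0,\dots,v_l$ with $l\ge1$. Parametrize it at unit speed and prolong it linearly at both ends. Convolve it with a fixed smooth even probability density supported in $[-\frac18,\frac18]$. This only rounds the corners, and it gives a smooth embedded curve $\Gamma$ on $[-\frac14,l+\frac14]$ with nonzero velocity. Put $\rho(x)=\operatorname{dist}(x,\Gamma([0,l]))$.

Up to translation, only finitely many local shapes occur. Hence there is $r=r(k)\le1/32$ such that $\Omega=\{\rho<2r\}$ lies in a tubular neighborhood of $\Gamma$. On $\Omega$, the parameter $s(x)$ of the nearest point of $\Gamma$ is smooth and has uniformly bounded gradient. Since $\Gamma$ is straight near its ends,
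$$\rho^2=\|x-\Gamma(s)\|^2+\operatorname{dist}(s,[0,l])^2 .$$
Thus $\rho^2$ is $C^1$ on $\Omega$, and $\|\nabla\rho^2\|=2\rho$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=2\min(s_+,\beta)$. On $\Omega$, put
$$w^+=\rho^2+\phi(s),\qquad w^-=\rho^2+\phi(l-s)-2\beta l,$$
and put $w^\pm=0$ elsewhere. Choose $\beta=\beta(k)\in(0,r]$ so small that $\|\nabla w^\pm-\nabla\rho^2\|\le r/\sqrt k$ on $\Omega$. If $l=0$, use $\rho(x)=\|x-v_0\|$ and $w^\pm=\rho^2$ on $\Omega$.

Let $K=\{\rho\le r\}$, and let $\mathsf B(v)$ be the closed ball of radius $\beta/2$ around $v$. We use two properties.

- **(P1)** At each point of $\partial K$, there is a signed coordinate direction in which $\rho^2$, $w^+$ and $w^-$ all have negative derivative. Indeed, some partial derivative of $\rho^2$ has magnitude at least $2r/\sqrt k$ there.
- **(P2)** In $\Omega$, the function $w^+$ has no critical point except $v_0$. It equals $\|x-v_0\|^2$ on a neighborhood of $\mathsf B(v_0)$, and this ball is one of its sublevel sets. The same holds for $w^-+2\beta l$ and $v_l$.

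To see (P2), write $w^+=\|x-\Gamma(s)\|^2+\chi(s)$ in tubular coordinates. Here $\chi(s)=s^2$ for $s\le\beta$, and $\chi'(s)>0$ for $s>0$.

**Frames.** We list pairs $(B_j,w_j)$, $0\le j\le4T+2$, each consisting of a closed set and a function. The first two are
$$(\mathbb R^k,\|x-x_0\|),\qquad(\mathsf B(x_0),\|x-x_0\|).$$
Each layer then contributes
$$(\mathsf B(v_0),w^+),\quad(K,w^+),\quad(K,w^-),\quad(\mathsf B(v_l),w^-).$$
The last frame is $(\emptyset,0)$.

Take consecutive frames $(B,w)$ and $(B',w')$, and a point $x\in[0,A+1]^k$ with $\|x-x^*\|_\infty\ge1/2$. We claim that, for some $\eta=\eta(k)<1/2$, the cube $N=x+[-\eta,\eta]^k$ satisfies one of the following.

- (a) $N\subset B\cap B'$.
- (b) $N\cap(B\cup B')=\emptyset$.
- (c) There is a signed coordinate vector $e$ with $x+\eta e\in[0,A+1]^k$ such that, along $e$ within $N$, both $w$ and $w'$ decrease at rate at least $\eta$, and the indicators of $B$ and $B'$ do not decrease.

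We first check that each point has a neighborhood of one of these types. Only points of $B\cup B'$ outside the interior of $B\cap B'$ need attention.

- For the first pair, and for two frames with the same ball, move toward the center of the ball in the coordinate that differs most from the center.
- For a pair involving $K$, use (P1) on $\partial K$ and (P2) at the remaining points.
- For the last pair, (b) holds because $x$ is far from $x^*$.

For the first pair, the radius and the rate are uniform by direct differentiation of $\|x-x_0\|$. For the other pairs, only finitely many configurations occur near a unit lattice cube, up to translation and up to constants added to the functions on each piece of tube. A Lebesgue number argument then gives a uniform $\eta$. For these pairs, (c) is used only within distance $1/4$ of $[1,A]^k$, so $x+\eta e$ stays in the box. This proves the claim.

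**The function.** We define $f$ within sup-distance $1$ of $X$, and set $f=0$ elsewhere. Choose numbers $M_j\ge\sup|w_j-w_{j-1}|$, where the supremum is over $[-1,A+2]^k$. They can be taken independent of the path, with $M_2=O(A+\ell)$ and $M_j=O(\ell)$ otherwise. Let $j$ be $\lfloor t\rfloor$ clipped to $[0,4T+2]$. Put $b(t)=t+1+\sum_{1\le i\le j}M_i\ge0$ and
$$f(t,x)=\begin{cases}w_j(x)-b(t),&x\in B_j,\\ w_j(x)+b(t),&x\notin B_j.\end{cases}$$
Then $|f|=O(A\ell)$.

A cube of radius $\eta$ involves at most two consecutive frames.

- In case (a), $f$ decreases at rate at least $1$ as $t$ increases. Neither frame is the last, so this direction is feasible in $X$.
- In case (b), $f$ decreases at rate at least $1$ as $t$ decreases. Neither frame is the first, so this direction is feasible.
- In case (c), $f$ decreases along $e$ at rate at least $\eta$, because $b\ge0$.

This proves (ii).

Finally, a frame is determined near $x$ by the positions, in its layer, of the $O(1)$ grid vertices near $x$. This includes $w^-$, because $\phi(l-s)-2\beta l=-2\beta s-\beta^2$ unless $x$ is close to $v_l$. This proves (i). ∎

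## Appendix B. Proof of Lemma 5.4

### B.1. Randomized algorithms

**An unpredictable function.** Let $N$ be a power of $2$. For each $j\ge0$ with $2^j<N$, interpolate linearly the values $\xi_{j,a}$ at the times $a2^j$, $a=0,1,\dots$. Here $\xi_{j,0}=0$, and the other values are independent and uniform on $[0,2^j]$. Let $\zeta$ be the sum of these interpolants. It takes values in $[0,N-1]$ and is $\log_2N$-Lipschitz.

Let $\mathcal F_s$ be generated by the $\xi_{j,a}$ with $(a-1)2^j<s$. It determines $\zeta$ on $[0,s]$. For $t>s$ and any interval $I$ of length at least $1$,
$$\Pr(\zeta(t)\in I\mid\mathcal F_s)\le\frac{8|I|}{\min(t-s,N)}.\tag{10}$$
This is trivial if the minimum is below $2$. Otherwise take the largest $j$ with $2^{j+1}\le\min(t-s,N)$. The two variables that determine the $j$th interpolant at time $t$ are independent of $\mathcal F_s$, and one of them has weight at least $1/2$. The conditional density of $\zeta(t)$ is therefore at most $2^{1-j}$, which gives (10).

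**The path.** Put
$$N_1=A^{\lfloor k/2\rfloor},\qquad N_2=A^{\lceil k/2\rceil},\qquad\omega=L/A,\qquad b=N_1/\omega\in\{1,\sqrt A\}.$$
Then $bN_2=L$ and $b\omega\le N_2$. Using Hamiltonian paths in the two groups of coordinates, identify $[A]^k$ with a rectangle of $N_1$ columns and $N_2$ rows, numbered from $0$. Adjacent vertices of the rectangle are adjacent in $[A]^k$.

Take independent functions $\zeta$ and $\zeta'$ as above, with $N=N_2$ and $N=b$ respectively. Put $H_t=\lfloor\zeta(t)\rfloor$ and $I_r=\lfloor\zeta'(r)\rfloor$. Each $r=0,\dots,A-1$ contributes two layers.

- The first layer crosses the columns $\omega I_r+u$ for $u=0,\dots,\omega-1$. In column $\omega I_r+u$, it moves from row $H_{r\omega+u}$ to row $H_{r\omega+u+1}$.
- The second layer moves along row $H_{(r+1)\omega}$ to column $\omega I_{r+1}$.

Each layer is self-avoiding and has $O(\omega\log A)$ edges. The final vertex lies in row $H_L$.

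Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $\mathcal F'_{s/\omega}$. Give each query a *date* $t\le L$ that does not depend on the path. In the first layer of pair $r$, a query in a column congruent to $u\in\{0,\dots,\omega-1\}$ modulo $\omega$ has date $r\omega+u+1$. In the second layer, every query has date $(r+1)\omega$.

The answer to a query of date $t$ is determined by $\mathcal G_t$. If the query hits the path, then $\zeta(t)$ and $\zeta'(t/\omega)$ lie in intervals of length $O(\log A)$ determined by the query. Hence, for $s<t$,
$$\Pr(\text{the query hits the path}\mid\mathcal G_s)=O\Big(\frac{\log^2A}{t-s}\Big).\tag{11}$$
Indeed, if $t-s\le N_2$, apply (10) to $\zeta$. Otherwise $(t-s)/\omega\ge b$, and applying (10) to both functions gives the denominator $bN_2=L\ge t-s$.

**Resampling.** It suffices to consider a deterministic algorithm making $n$ queries. Draw $s$ uniformly from $\{0,\dots,L/2-1\}$. Let $\gamma$ and $\gamma'$ be two copies of the path that share the variables of $\mathcal G_s$ and are otherwise independent.

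If the two runs diverge, they do so at a common query of date greater than $s$ that hits one of the two paths. By symmetry, the probability of divergence is at most twice the probability that the run on $\gamma$ makes a query of date greater than $s$ that hits $\gamma'$. Condition on the variables of $\gamma$, and average (11) over $s$. This bounds the probability of divergence by $O(n\log^3A/L)$, which is at most $1/4$ if $c$ is small.

By (10), the two final vertices coincide with probability at most $16/A\le1/4$. If both runs succeed, then either they diverge or the final vertices coincide. Hence $2\Pr(\text{success})-1\le1/2$, which proves (a).

### B.2. Deterministic algorithms

If at most $A^{k-1}/(4k)$ vertices are deleted from $[A]^k$, then some component has at least $\frac34A^k$ vertices. To see this, join each ordered pair of vertices by the path that corrects the coordinates one at a time, in order. A vertex lies on at most $kA^{k+1}$ of these paths. So at least three quarters of the pairs remain connected, which implies the claim. We call this component the *giant*.

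**The adversary.** We use $A$ layers. In each layer, the deleted vertices are those queried in it. Call a layer *heavy* once it has received more than $A^{k-1}/(8k)\geq 1$ queries. Fewer than $A/2$ layers become heavy.

The adversary keeps a current layer that is not heavy, and a partial path in it. The last vertex of this path is its only vertex in the giant $C$. Earlier layers are finished, and queries to them are answered truthfully. Queries to later layers are answered "absent".

A query to the current layer produces a new giant $C'\subset C$. The adversary first extends its path to $C'$ along a shortest path in $C$, and then answers truthfully.

If the layer has become heavy, the adversary finds the next layer that is not heavy. It picks a vertex $x$ that lies in both giants and has never been queried in any layer. Such a vertex exists because the two giants share at least $A^k/2$ vertices. It finishes the current layer with a shortest path to $x$ in $C'$. Each skipped layer becomes the one-vertex path $x$, and the new current layer starts at $x$. Only heavy layers are left or skipped, so the layers do not run out.

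When the algorithm stops, the adversary picks a never-queried vertex $x\in C$ different from the output. It finishes the current layer with a shortest path to $x$ in $C$, and makes every remaining layer the one-vertex path $x$. The layers are self-avoiding and agree with all the answers, and the algorithm has failed.

**The length of a layer.** Fix a layer that was current at some time. Let $F$ be the set of vertices queried in it before it was finished, so that $|F|\le A^{k-1}/(4k)$. Let $C_1\supset\dots\supset C_p$ be its successive giants, and put $C_{p+1}=\emptyset$. The $i$th extension is a shortest path in $C_i$, and all its edges start in $C_i\setminus C_{i+1}$.

Call a maximal axis-parallel run of vertices outside $F$ a *segment*. There are at most $k(A^{k-1}+|F|)$ segments. Each segment is contained in, or disjoint from, each $C_i$.

Charge each edge of the path that starts outside $F$ to a perpendicular segment through its starting vertex. This is possible because $k\ge2$. Two edges charged to the same segment would belong to the same extension. That extension would leave the segment and return to it, so it would not be a shortest path. The layer therefore has at most
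$$k(A^{k-1}+|F|)+|F|\le2kA^{k-1}$$
edges, which proves (b). ∎
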